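\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\hth}{\hat\theta}
\newcommand{\ths}{\theta^{*}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{trace}

\begin{document}
\title{How Much Optimism Is Needed to Identify the Best Action in Linear Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how large the confidence radius $\beta_t$ of the optimism in the face of uncertainty (OFU) algorithm must be for it to identify the best action of a linear bandit on the unit ball with Gaussian noise. We first prove a zero-one law for monotone radii, valid in every dimension $d\ge2$ and for every nonzero parameter. If $t\beta_t^2$ is unbounded, the least squares estimate is consistent with probability one. If $t\beta_t^2$ is bounded, then with probability one the algorithm learns a single direction and converges to a wrong action. We then find the exact error and regret exponents of polynomial radii. In particular, for a randomly drawn parameter and after a short warm-up, the constant radius $T^{-a}$ gives regret $T^{1/2+\mathrm{dist}(1/2,\,2a\mathbb{Z})}$ over $T$ rounds, up to logarithmic factors. The regret exponent is thus a sawtooth function of $a$, and a radius as small as $T^{-1/4}$ attains the order $\sqrt{T}$.
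\end{abstract}

\section{Introduction}
In a stochastic linear bandit, a decision maker repeatedly selects a vector and is paid its noisy inner product with an unknown parameter $\ths$. The standard method is the OFU algorithm, also called LinUCB \cite{Dani,Abbasi}. It places an ellipsoid of radius $\beta_t$ around the least squares estimate and acts as if the most favorable point of the ellipsoid were true. When the ellipsoid is a valid confidence set, the regret is of order $\sqrt{t}$ up to logarithmic factors.

Geng and Lai \cite{GengLai} asked whether this algorithm also identifies $\ths$ when the decision set is the unit ball. They argued that it does not, because its actions gather in a narrow cone. Later work points the other way. Banerjee et al.\ \cite{Banerjee} showed that low regret on a curved set forces the expected design matrix to grow in every direction. Fan, Tan and Wei \cite{Fan} proved asymptotic normality on the ball for large radii. The closest work is by Ben Yahmed et al.\ \cite{BenYahmed}. They showed that every fixed radius $\beta>0$ gives a vanishing estimation error and regret $\tilde O((\beta+1/\beta)\sqrt{T})$ on smooth, strongly convex sets.

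At radius zero, OFU is the greedy rule. Greedy rules fail with positive probability in many models \cite{LaiRobbins,denBoer,Slivkins}. Kaji, Kandori and Yamamoto \cite{Kaji} proved failure with probability one, at almost every regular parameter, for smooth decision rules with a scalar action. These results do not locate the amount of optimism at which learning begins. Nor do they say whether the factor $1/\beta$ in the regret bound is real.

In this paper, we answer both questions for the unit ball with Gaussian noise. We first show that the critical radius is $t^{-1/2}$, with no logarithmic correction and no exceptional nonzero parameter. This follows from a pathwise criterion that also covers data-dependent radii. We then compute the exponents for radii $t^{-a}$. Finally, we show that OFU with a very small constant radius gathers its information in separate bursts, like a batched algorithm. At $\beta=T^{-a}$, the order $\sqrt{T}/\beta$ is attained only for $a=1/2,1/6,1/10,\ldots$, whereas for $a=1/4,1/8,1/12,\ldots$ the regret is $\tilde O(\sqrt{T})$.

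The proofs use the Bayesian embedding of least squares, due to Sternby \cite{Sternby} and Kumar \cite{Kumar}. We add two tools. The first is a supermartingale built from one eigencoordinate of the estimate and the product of the larger eigenvalues of the design matrix. The second is a flux inequality on spheres. It removes the null set of parameters left by the embedding, a set that can be nonempty for general designs \cite{Nassiri}.

Section \ref{sec:model} describes the model, and Section \ref{sec:alg} states and explains the results. Section \ref{sec:num} evaluates the exponents, and Section \ref{sec:con} concludes. All proofs are in the appendices.

{\bf Notations}: $\|x\|$ is the Euclidean norm, and $\|x\|_A^2=x^TAx$. The letters $c$ and $C$ denote positive constants that may change from line to line. In almost sure statements they may depend on the sample path.

\section{Problem Formulation}\label{sec:model}
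Let $d\ge2$. In round $t$ the decision maker selects $x_t$ in the unit ball $D\subset\mathbb{R}^d$ and observes
\[
y_t=\ip{x_t}{\ths}+\eta_t ,
\]
where the $\eta_t$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$ and $\ths\ne0$. Put $r=\|\ths\|$. The best action is $x^*=\ths/r$, and the regret is $R_t=\sum_{s\le t}(r-\ip{x_s}{\ths})$. For a fixed $\kappa>0$, define
\[
W_t=\kappa I+\sum_{s\le t}x_sx_s^T,\qquad \hth_t=W_t^{-1}\sum_{s\le t}x_sy_s .
\]
The eigenvalues of $W_t$ are $\lambda_1(t)\le\cdots\le\lambda_d(t)$.

We allow a warm-up of any fixed length $n_0\ge0$, in which the actions cycle through a uniformly random orthonormal basis. For $t\ge n_0$, the OFU algorithm selects
\begin{equation}\label{eq:ofu}
x_{t+1}\in\operatorname*{argmax}_{x\in D}\ \ip{x}{\hth_t}+\beta_t\|x\|_{W_t^{-1}} .
\end{equation}
Ties are broken by maximizing the inner product with a fresh standard Gaussian vector. All actions are then unit vectors.

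The radius $\beta_t\ge0$ may depend on the first $t$ actions and rewards. We require only that it be unchanged when one orthogonal map is applied to all the actions. Any function of $t$ and $\det W_t$ qualifies. We write $\cF_t$ for the sigma field generated by $x_1,y_1,\ldots,x_t,y_t,x_{t+1}$.

\section{Algorithms and Performances}\label{sec:alg}

\subsection{Limits of Existing Analyses}
Theorem 2 of \cite{Abbasi} states that, under any policy, with probability at least $1-\delta$ and for all $t$,
\begin{equation}\label{eq:conf}
\xi_t:=\|\hth_t-\ths\|_{W_t}\le\sigma\sqrt{\log(\kappa^{-d}\det W_t)+2\log(1/\delta)}+\sqrt\kappa\,r .
\end{equation}
In particular, $\xi_t^2=O(\log t)$ almost surely. This proves consistency when $\lambda_1(t)$ grows faster than $\log t$. It says nothing about slower growth, and it cannot prove that learning fails.

Theorem 2 of \cite{GengLai} asserts that sublinear regret keeps the squared error above $\sigma^2$. This does not hold for \eqref{eq:ofu}. The proof there applies the identity $\tr(A)^2=\tr(AA^T)$ to a rank one matrix that is not symmetric. However, the recursion displayed in \cite{GengLai} selects the direction of $\hth_t$, which is the case $\beta_t=0$. The inconsistency reported there is real in that case, and we now determine how far it extends.

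\subsection{The Identification Threshold}

\begin{thm}\label{thm:path}
Fix any $\ths\neq0$, and let $\Gamma=\sup_{t\ge n_0}\beta_t/\|x_{t+1}\|_{W_t^{-1}}$. The following hold almost surely on the event $\{\sup_t\beta_t<\infty\}$.
\begin{itemize}
\item[(a)] If $\Gamma=\infty$, then $\hth_t\to\ths$, $x_t\to x^*$ and $R_t/t\to0$.
\item[(b)] If $\Gamma<\infty$, then $\lambda_{d-1}(t)$ is bounded and $x_t$ converges to some $x_\infty\ne x^*$. Moreover,
\[
\hth_t\to\ip{\ths}{x_\infty}x_\infty\ne\ths,\qquad R_t/t\to r-\ip{\ths}{x_\infty}>0 .
\]
\end{itemize}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:path}.
\end{IEEEproof}

The ratio in $\Gamma$ is the weight given to optimism when \eqref{eq:ofu} is written as a penalized least squares problem. A diverging weight is also part of the sufficient condition of Kumar and Becker \cite{KumarBecker} for reward-biased estimation. Here an unbounded weight is necessary as well. For deterministic monotone radii, the criterion becomes a zero-one law.

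\begin{thm}\label{thm:law}
Fix any $\ths\ne0$, and let $\beta_t$ be deterministic and monotone.
\begin{itemize}
\item[(a)] If $\sup_t t\beta_t^2<\infty$, the conclusions of Theorem \ref{thm:path}(b) hold almost surely.
\item[(b)] If $\sup_t t\beta_t^2=\infty$, then $\hth_t\to\ths$ almost surely. In this case the event $\{R_t/t\to0\}$ has probability one if $\beta_t^2/t\to0$, and probability zero otherwise.
\end{itemize}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:law}.
\end{IEEEproof}

Thus the radius $C/\sqrt{t}$ fails for every $C$ and every warm-up length, while the radius $(\log\log t)/\sqrt{t}$ succeeds.

The threshold has a simple explanation. Suppose that the past actions are close to one direction. Turning by a small angle $\psi$ toward the least explored direction loses about $r\psi^2/2$ of estimated reward. It gains about $\beta_t\sqrt{t}\,\psi^2/(2\lambda_1)$ of bonus. Optimism therefore acts only while $r\lambda_1$ is below $\beta_t\sqrt{t}$. The main work is to show that the random motion of the estimate cannot sustain learning once optimism stops acting.

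\subsection{Error and Regret of Polynomial Radii}

\begin{thm}\label{thm:rate}
Let $\beta_t=(t+1)^{-a}$ with $|a|<1/2$. For every $\ths\ne0$, almost surely,
\[
\limsup_{t\to\infty}\frac{\log\|\hth_t-\ths\|^2}{\log t}\le a-\frac12,\qquad
\limsup_{t\to\infty}\frac{\log R_t}{\log t}\le\frac12+|a| .
\]
For Lebesgue almost every $\ths$, both are almost surely equalities.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:rate}.
\end{IEEEproof}

Theorem \ref{thm:rate} describes the worst times along one trajectory. At a given horizon, a small radius can do much better.

\begin{thm}\label{thm:saw}
Fix $a>0$, and let $j\ge0$ be the integer with $(4j-2)a<1\le(4j+2)a$. Let $\ths$ be drawn from any fixed distribution with a density. Run \eqref{eq:ofu} with $\beta_t\equiv T^{-a}$ and $n_0=d\lceil\log^2T\rceil$. There is a constant $C$ such that, with probability tending to one as $T\to\infty$,
\[
(\log T)^{-C}\le\frac{R_T}{T^{\gamma(a)}}\le(\log T)^C,\qquad
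\gamma(a)=\frac12+\Big|2ja-\frac12\Big|=\frac12+\mathrm{dist}\Big(\frac12,2a\mathbb{Z}\Big).
\]
If $(4j+2)a\ne1$, the same two bounds hold for $T^{2ja}\|\hth_T-\ths\|^2$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:saw}.
\end{IEEEproof}

To see where the formula comes from, suppose that the $d-1$ small eigenvalues are about $L$. The algorithm rests at an action whose squared angular error is about $1/L$. Optimism becomes active at time $t\approx L^2/\beta^2$. The algorithm then discovers its error and moves, one direction at a time. Comparing the old and new actions yields information $t/L=L/\beta^2$ in each direction, which is far more than optimism asks for. So the algorithm rests again. The eigenvalues climb the staircase $1,\beta^{-2},\beta^{-4},\ldots$, and on the step $L$ the regret is about $L+t/L$.

\section{Numerical Example}\label{sec:num}
The table below evaluates the exponents of Theorem \ref{thm:saw}; it is not a simulation. The last row is the exponent of $\sqrt{T}/\beta$, obtained by formally substituting $\beta=T^{-a}$ in the bound of \cite{BenYahmed}.
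\begin{center}
\begin{tabular}{l|cccccccc}
$a$ & $1/8$ & $1/7$ & $1/6$ & $1/5$ & $1/4$ & $1/3$ & $2/5$ & $1/2$\\ \hline
squared error & $-1/2$ & $-4/7$ & & $-2/5$ & $-1/2$ & $-2/3$ & $-4/5$ & \\
regret & $1/2$ & $4/7$ & $2/3$ & $3/5$ & $1/2$ & $2/3$ & $4/5$ & $1$\\
$\sqrt{T}/\beta$ & $5/8$ & $9/14$ & $2/3$ & $7/10$ & $3/4$ & $5/6$ & $9/10$ & $1$
\end{tabular}
\end{center}
As $a$ increases to $1/2$, the squared error approaches the order $1/T$ of the orthogonal sampling scheme in \cite{GengLai}. For $a>1/2$, its exponent is zero.

\section{Conclusion}\label{sec:con}
We have shown that OFU with a monotone radius identifies the parameter exactly when $t\beta_t^2$ is unbounded, and that otherwise it fails with probability one. We have also found the error and regret exponents of polynomial radii. The proofs rely on Gaussian noise and on the geometry of the ball. They do not cover general sub-Gaussian noise or the general curved sets of \cite{BenYahmed}. It would also be of interest to prove Theorem \ref{thm:saw} at every fixed parameter.

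\appendices

\section{Preliminary Results}\label{app:pre}
Put
\[
\ell_t=\|x_{t+1}\|^2_{W_t^{-1}},\qquad z_t=W_{t+1}^{-1}x_{t+1}=\frac{W_t^{-1}x_{t+1}}{1+\ell_t},\qquad e_t=y_{t+1}-\ip{x_{t+1}}{\hth_t}.
\]
The rank one update formulas give $\hth_{t+1}=\hth_t+e_tz_t$, $\det W_{t+1}=(1+\ell_t)\det W_t$ and $\tr W_t^{-1}-\tr W_{t+1}^{-1}=(1+\ell_t)\|z_t\|^2$. Also $t/d\le\lambda_d(t)\le\kappa+t$. Hence
\begin{equation}\label{eq:basic}
\frac1{\kappa+t}\le\ell_t\le\frac1{\lambda_1(t)},\qquad \sum_{s<t}\ell_s\le C\log(1+t),\qquad \sum_{s\ge t}\|z_s\|^2\le\frac d{\lambda_1(t)} .
\end{equation}
In particular, $W_t^{-1}x_{t+1}\to0$ and $\ell_t\to0$ on every path. The limit $V=\lim W_t^{-1}$ exists, and $V\preceq W_t^{-1}$ implies $VW_tV\preceq V$. Therefore
\begin{equation}\label{eq:range}
\sup_t\|u\|_{W_t}<\infty\quad\text{for every $u$ in the range of $V$.}
\end{equation}

Let $\PP$ be the joint law when $\ths\sim N(0,\sigma^2I/\kappa)$. Under $\PP$, given $\cF_t$, the parameter has law $N(\hth_t,\sigma^2W_t^{-1})$, whose density we call $p_t$, and $e_t$ has law $N(0,\sigma^2(1+\ell_t))$.

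From now on $t\ge\max(n_0,1)$, so that $\hth_t\neq0$ almost surely. Let $\rho_t=\ip{x_{t+1}}{\hth_t}+\beta_t\sqrt{\ell_t}$ be the maximum in \eqref{eq:ofu}, and put
\[
\mu_t=\frac{\beta_t}{\rho_t\sqrt{\ell_t}} .
\]
Testing \eqref{eq:ofu} with the direction of $\hth_t$ and with a lowest eigenvector gives the lower bound in
\begin{equation}\label{eq:rho}
\max\{\|\hth_t\|,\ \beta_t/\sqrt{\lambda_1(t)}\}\le\rho_t\le\|\hth_t\|+\beta_t\sqrt{\ell_t}.
\end{equation}
The next lemma is the optimality condition of a trust region problem \cite{More}.

\begin{lem}\label{lem:kkt}
$\hth_t=\rho_t(I-\mu_tW_t^{-1})x_{t+1}$ and $0\le\mu_t\le\lambda_1(t)$.
\end{lem}
\begin{IEEEproof}
The objective is homogeneous, so the Lagrange multiplier on the unit sphere is $\rho_t$. This gives the identity.

Write $x=x_{t+1}$, and let $v$ be a unit eigenvector for $\lambda_1$. Reflecting $x$ in $v^\perp$ preserves the bonus. Hence $0\le\ip vx\ip v{\hth_t}=\rho_t(1-\mu_t/\lambda_1)\ip vx^2$, which settles the case $\ip vx\ne0$. If $\ip vx=0$, the objective at $x\cos s+v\sin s$ has second derivative $\rho_t(\mu_t/\lambda_1-1)$ at $s=0$. This cannot be positive.
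\end{IEEEproof}

The identity gives $\|\rho_tx_{t+1}-\hth_t\|_{W_t}=\beta_t$. Consequently
\begin{equation}\label{eq:inst}
\|\rho_tx_{t+1}-\hth_t\|\le\frac{\beta_t}{\sqrt{\lambda_1(t)}},\qquad
\frac r2\|x_{t+1}-x^*\|\le\|\rho_tx_{t+1}-\ths\|\le\frac{\xi_t+\beta_t}{\sqrt{\lambda_1(t)}} .
\end{equation}
Since $R_t=\frac r2\sum_{s\le t}\|x_s-x^*\|^2$, the triangle inequality gives, with $\bar R_t=\kappa+2R_t/r$,
\begin{equation}\label{eq:tri}
\Big|\,\|u\|_{W_t}-\sqrt t\,|\ip u{x^*}|\,\Big|\le\bar R_t^{1/2}\|u\|\quad\text{for all }u .
\end{equation}
Let $v_1(t),\ldots,v_d(t)$ be an orthonormal eigenbasis of $W_t$. Applying \eqref{eq:tri} first to $u\perp x^*$ and then to $u=v_k(t)$, we obtain
\begin{equation}\label{eq:reg}
\lambda_{d-1}(t)\le\bar R_t,\qquad t\ip{v_k(t)}{x^*}^2\le4\bar R_t\quad(k<d).
\end{equation}

We also need a lower bound on $\lambda_1$. It rests on the inequality $\beta_s\le\rho_s\lambda_1(s)\sqrt{\ell_s}$, a version of which is used in \cite{BenYahmed}. For $t\ge2n_0+4$, some $s\in[t/2,t)$ has $\ell_s\le C\log t/t$. By \eqref{eq:inst}, $\rho_s\lambda_1(s)\le r\lambda_1(t)+(\xi_s+\beta_s)\sqrt{\lambda_1(t)}$. For this $s$, therefore,
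\begin{equation}\label{eq:growth}
\lambda_1(t)\ge c\min\Big\{\frac{\beta_s}r\sqrt{\frac t{\log t}},\ \frac{\beta_s^2\,t}{\xi_s^2\log t},\ \frac t{\log t}\Big\},
\end{equation}
where $c$ depends only on $d$ and $\kappa$.

We now turn to upper bounds on the eigenvalues. By Lemma \ref{lem:kkt},
\begin{equation}\label{eq:step}
\hth_{t+1}=\Big[\rho_tI+\big(e_t-\rho_t\mu_t(1+\ell_t)\big)W_{t+1}^{-1}\Big]x_{t+1}.
\end{equation}
Within each eigenspace of $W_t$, we choose the basis so that $\hth_t$ is orthogonal to all basis vectors except the one of largest index. The matrix in \eqref{eq:step} is almost surely invertible, so $x_{t+1}$ has the same property in the basis of $W_{t+1}$. Define
\[
w_i(t)=\ip{x_{t+1}}{v_i(t)}^2,\qquad \tilde w_i(t)=\ip{x_{t+1}}{v_i(t+1)}^2,
\]
\[
\Pi_k(t)=\prod_{i>k}\lambda_i(t),\qquad \Pi^*_k(t)=\Pi_k(t)\exp\Big(-\sum_{i<k}\lambda_i(t)\Big).
\]

\begin{lem}\label{lem:rank}
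Let $1\le k<d$.
\begin{itemize}
\item[(a)] $\Pi_k(t+1)^2\sum_{i\le k}\tilde w_i(t)\le\Pi_k(t)^2\sum_{i\le k}w_i(t)$, and $\lambda_k(t+1)-\lambda_k(t)\le\sum_{i\le k}w_i(t)$.
\item[(b)] Suppose that $k=1$ or $\lambda_k(t)\ge\lambda_{k-1}(t)+2$. Then $\Pi^*_k(t+1)^2\tilde w_k(t)\le\Pi^*_k(t)^2w_k(t)$, and $\lambda_k(t+1)-\lambda_k(t)\le8w_k(t)$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Write $x=x_{t+1}$, and consider $W_t+sxx^T$ for $0\le s\le1$. Assume first that the eigenvalues of $W_t$ are distinct and all $w_i(t)>0$. Then $x$ is a cyclic vector for every $s$, so the eigenvalues stay distinct. First order perturbation theory gives
\[
\dot\lambda_i=w_i,\qquad \dot w_i=2w_i\sum_{l\ne i}\frac{w_l}{\lambda_i-\lambda_l}.
\]
When we sum over $i\le k$, the terms with $l\le k$ cancel. Thus
\[
\sum_{i\le k}\dot w_i=-2\sum_{i\le k<l}\frac{w_iw_l}{\lambda_l-\lambda_i}\le-2\Big(\sum_{i\le k}w_i\Big)\frac{d}{ds}\log\Pi_k .
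\]
Both claims of (a) follow.

In (b), $\lambda_k-\lambda_l\ge1$ for all $l<k$ and all $s$. Hence
\[
\frac d{ds}\log w_k\le2\sum_{l<k}w_l-2\sum_{l>k}\frac{w_l}{\lambda_l}=-2\frac d{ds}\log\Pi_k^* .
\]
This gives the first claim. It also shows that $w_k$ grows by a factor of at most $\exp(2)<8$, which gives the second.

In the general case, perturb the eigenvalues and the coordinates of $x$, and pass to a subsequential limit. The inequalities then hold for some eigenbasis of $W_{t+1}$. Our basis minimizes $\sum_{i\le k}\tilde w_i$ over all eigenbases. In (b) it also minimizes $\tilde w_k$, because $\sum_{i<k}\tilde w_i$ does not depend on the basis.
\end{IEEEproof}

Finally, define
\[
g_k(t)=\rho_t\Big(1-\frac{\mu_t}{\lambda_k(t)}\Big)\lambda_k(t)^{-1/9},\qquad
m_k(t)=\lambda_k(t)^{-1/9}|\ip{\hth_t}{v_k(t)}|=g_k(t)\sqrt{w_k(t)} .
\]

\begin{lem}\label{lem:step}
There are constants $c_0,C_0>0$, depending only on $\sigma$ and $\kappa$, with the following property. On the event that $\mu_t\le\lambda_k(t)/10$, $\lambda_k(t)\ge3$ and $\rho_t\lambda_k(t)\ge C_0$, there is a variable $X_t\ge0$ such that
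\[
m_k(t+1)\le X_t\,g_k(t)\sqrt{\tilde w_k(t)},\qquad
\EE_\PP[X_t^{3/4}\mid\cF_t]\le\exp\Big(-\frac{c_0}{\rho_t^2\lambda_k(t)^2}\Big).
\]
\end{lem}
\begin{IEEEproof}
Write $\lambda=\lambda_k(t)$, $\lambda^+=\lambda_k(t+1)$ and $b=\rho_t(\lambda^+-\mu_t-\mu_t\ell_t)$. These are $\cF_t$ measurable. Since $\mu_t\ell_t\le1$, we have $\rho_t\lambda/2\le b\le2\rho_t\lambda$. By \eqref{eq:step},
\[
|\ip{\hth_{t+1}}{v_k(t+1)}|=X_t\,\frac b{\lambda^+}\sqrt{\tilde w_k(t)},\qquad X_t=|1+e_t/b| .
\]
For $s\ge\lambda$, the derivative of $\log(1-\mu_t/s)$ with respect to $\log s$ is at most $1/9$. Hence
\[
b/\lambda^+\le\rho_t(1-\mu_t/\lambda^+)\le\rho_t(1-\mu_t/\lambda)(\lambda^+/\lambda)^{1/9},
\]
which proves the first claim.

For a standard normal variable $\zeta$, we have $\EE|1+s\zeta|^{3/4}=1-\frac3{32}s^2+o(s^2)$. This is at most $\exp(-s^2/16)$ for small $s$. Taking $s=\sigma\sqrt{1+\ell_t}/b$ proves the second claim.
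\end{IEEEproof}

\section{Proof of Theorem \ref{thm:path}}\label{app:path}
Fix $r>0$. Let $\QQ$ be the joint law when $\ths$ is uniform on the sphere $S$ of radius $r$. The algorithm commutes with orthogonal maps. Hence every event in the theorem has the same probability under $\QQ$ as under each fixed $\ths\in S$, and it suffices to work with $\QQ$.

Let $f_t=\int_Sp_t$ be the surface integral of the Gaussian posterior density. Since $p_0$ is constant on $S$, the density of $\QQ$ with respect to $\PP$ on $\cF_t$ is $f_t/f_0$. The posterior under $\QQ$ has surface density $p_t/f_t$. We use three consequences.

First, $1/f_t$ is a nonnegative $\QQ$-martingale, so $f_t\to f_\infty\in(0,\infty]$ almost surely under $\QQ$. By the Lebesgue decomposition \cite[Sec.~4.3]{Durrett}, every $\PP$-null event in $\cF_\infty$ has a $\QQ$-null intersection with $\{f_\infty<\infty\}$.

Second, the divergence theorem for the field $p_t(u)u/r$ gives
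\[
f_t\le d/r+\int\|\nabla p_t\|\le d/r+\sqrt{\tr W_t}/\sigma .
\]
If $U_t$ is a nonnegative $\PP$-supermartingale adapted to $\cF_t$, then $U_t/f_t$ is a nonnegative $\QQ$-supermartingale. Therefore
\begin{equation}\label{eq:transfer}
U_t=O(\sqrt t)\quad\QQ\text{-almost surely.}
\end{equation}

Third, consider the field $p_t(u)(u-\hth_t)$. Its divergence $p_t(u)(d-\|u-\hth_t\|^2_{W_t}/\sigma^2)$ integrates to zero over $\mathbb{R}^d$. By the Cauchy--Schwarz inequality, its flux through $S$ is at most $\sqrt{2dq_t}$, where $q_t=\int_{\|u\|>r}p_t$. On $S$ we have $2\ip{u-\hth_t}u=\|u-\hth_t\|^2+r^2-\|\hth_t\|^2$. Hence
\begin{equation}\label{eq:flux}
\EE_\QQ\big[\|\ths-\hth_t\|^2\mid\cF_t\big]\le\frac{2r\sqrt{2dq_t}}{f_t}+\|\hth_t\|^2-r^2 .
\end{equation}

\begin{lem}\label{lem:conv}
$\QQ$-almost surely on $\{\sup_t\beta_t<\infty\}$, the estimate $\hth_t$ has a nonzero limit $\hth_\infty$. This limit equals $\ths$ if $\lambda_1(t)\to\infty$.
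\end{lem}
\begin{IEEEproof}
\emph{Step 1: $\limsup\|\hth_t\|\le r$.} Fix $\ths\in S$ and $\epsilon>0$. The function $h(u)=(\|u\|-r-\epsilon)_+^2$ has a $2$-Lipschitz gradient. Put $h_t=h(\hth_t)$ and $\delta_t=\ip{x_{t+1}}{\ths-\hth_t}$. Then
\[
\EE[h_{t+1}\mid\cF_t]\le h_t+2\delta_t\sqrt{h_t}\,\frac{\ip{\hth_t}{z_t}}{\|\hth_t\|}+\|z_t\|^2(\sigma^2+\delta_t^2),
\qquad \delta_t^2\le2h_t+2(2r+\epsilon)^2 .
\]
By Lemma \ref{lem:kkt}, corresponding eigencoordinates of $\hth_t$ and $x_{t+1}$ have a nonnegative product. Thus
\[
(1+\ell_t)\ip{\hth_t}{z_t}\ge\ip{\hth_t}{x_{t+1}}/\lambda_d(t).
\]
For large $t$ we have $\beta_t\sqrt{\ell_t}\le\epsilon/2$, and so $\ip{\hth_t}{x_{t+1}}\ge\|\hth_t\|-\epsilon/2$. If also $h_t>0$, then $\delta_t\le-\epsilon/2$. The middle term above is therefore at most $-c\sqrt{h_t}/t$ for all large $t$.

We apply the following theorem \cite{RS}. If nonnegative adapted sequences satisfy $\EE[h_{t+1}\mid\cF_t]\le(1+a_t)h_t+b_t-c_t$, then almost surely on $\{\sum(a_t+b_t)<\infty\}$, $h_t$ converges and $\sum c_t<\infty$. Since $\sum\|z_t\|^2<\infty$, we conclude that $h_t$ converges and $\sum\sqrt{h_t}/t<\infty$. Hence $h_t\to0$.

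\emph{Step 2: under $\PP$, $\hth_t$ has a nonzero limit.} The martingale $\hth_t$ converges, and given $\cF_\infty$ the parameter has law $N(\hth_\infty,\sigma^2V)$. The nonnegative martingale
\[
p_t(0)=c\,(\det W_t)^{1/2}\exp\big(-\|\hth_t\|^2_{W_t}/2\sigma^2\big)
\]
is almost surely bounded, so $\|\hth_t\|_{W_t}\to\infty$. On $\{\hth_\infty=0\}$ the parameter lies in the range of $V$, and \eqref{eq:range} then gives $\xi_t\to\infty$. Since $\EE_\PP\xi_t^2=d\sigma^2$, Fatou's lemma shows that this event is null.

We also note that $\hth_\infty=\ths$ on $\{\lambda_1(t)\to\infty\}$. Hence $\|\hth_\infty\|\ne r$ there, $\PP$-almost surely.

\emph{Step 3: transfer to $\QQ$.} On $\{f_\infty=\infty\}$, Step 1 shows that the left side of \eqref{eq:flux} tends to zero. So both the posterior variance and $\hth_t-\EE_\QQ[\ths\mid\cF_t]$ tend to zero. By martingale convergence, $\hth_t\to\ths$ on this event.

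On $\{f_\infty<\infty\}$, Step 2 gives a nonzero limit. Suppose that also $\lambda_1(t)\to\infty$. Steps 1 and 2 give $\|\hth_\infty\|<r$, so $q_t\to0$. The right side of \eqref{eq:flux} then has a negative limit, which is impossible.
\end{IEEEproof}

\begin{lem}\label{lem:freeze}
For $1\le k<d$, the following event is $\QQ$-null: $\rho_t$ has a limit in $(0,\infty)$, $\lambda_k(t)\to\infty$, $\lambda_i(t)$ is bounded for every $i<k$, and $\mu_t\le\lambda_k(t)/10$ for all large $t$.
\end{lem}
\begin{IEEEproof}
For positive integers $K$ and $N\ge n_0$, let $\tau$ be the first $t\ge N$ at which one of the following fails:
\[
\frac1K\le\rho_t\le K,\qquad \lambda_i(t)\le K\ \ (i<k),\qquad \lambda_k(t)\ge\max(K+2,C_0K),\qquad \mu_t\le\frac{\lambda_k(t)}{10}.
\]
The event in the lemma is covered by the countably many events $\{\tau=\infty\}$. It suffices to show that $\lambda_k(t)$ is bounded on each of them.

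By Lemmas \ref{lem:rank}(b) and \ref{lem:step}, the process
\[
U_t=\big(m_k(t)\Pi_k^*(t)\big)^{3/4}\exp\Big(\frac{c_0}{K^2}\sum_{N\le s<t}\lambda_k(s)^{-2}\Big),\qquad t\ge N,
\]
stopped at $\tau$, is a $\PP$-supermartingale. On $\{\tau=\infty\}$ we have $\Pi_k^*(t)\ge ct$ and $g_k(t)\ge c\lambda_k(t)^{-1/9}$. So \eqref{eq:transfer} gives, $\QQ$-almost surely on this event,
\begin{equation}\label{eq:incr}
\lambda_k(t+1)-\lambda_k(t)\le8w_k(t)\le C\lambda_k(t)^{2/9}\,t^{-2/3}\exp\Big(-c\sum_{N\le s<t}\lambda_k(s)^{-2}\Big).
\end{equation}
Dropping the exponential and summing, we get $\lambda_k(t)\le C+C\lambda_k(t)^{2/9}t^{1/3}$. Thus $\lambda_k(t)=O(t^{3/7})$. The sum in the exponent is then at least $ct^{1/7}$ for large $t$. The right side of \eqref{eq:incr} is therefore summable, and $\lambda_k(t)$ is bounded.
\end{IEEEproof}

We now prove the theorem. By Lemma \ref{lem:conv} and \eqref{eq:rho}, $\rho_t\to\|\hth_\infty\|>0$. Hence $\mu_t$ is bounded if and only if $\Gamma<\infty$.

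If $\Gamma=\infty$, then $\lambda_1(t)\to\infty$ by Lemma \ref{lem:kkt}. Lemma \ref{lem:conv} gives $\hth_t\to\ths$, and the first inequality in \eqref{eq:inst} gives $x_t\to x^*$. This proves (a).

Suppose that $\Gamma<\infty$. By Lemma \ref{lem:freeze}, the smallest $k$ with $\lambda_k(t)\to\infty$ is $k=d$. So $\lambda_{d-1}(t)$ is bounded and $\det W_t=O(t)$. Since $\mu_tW_t^{-1}x_{t+1}\to0$, Lemma \ref{lem:kkt} gives $x_t\to x_\infty:=\hth_\infty/\|\hth_\infty\|$. Divide the identity
\[
W_t\hth_t=(W_t-\kappa I)\ths+\sum_{s\le t}x_s\eta_s
\]
by $t$, and apply the strong law for martingales. This gives $\hth_\infty=\ip{\ths}{x_\infty}x_\infty$.

It remains to show that $x_\infty\ne x^*$. The matrix $V$ has rank $d-1$, and $Vx_\infty=\lim W_t^{-1}x_{t+1}=0$. So \eqref{eq:range} gives $\sum_t\|x_t-x_\infty\|^2<\infty$. By the Cauchy--Schwarz inequality, the average action $\bar x_t$ satisfies $\sqrt t\,\|\bar x_t-x_\infty\|\to0$.

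On the other hand, $\sup p_t=c(\det W_t)^{1/2}$. For all $K$ and $\epsilon\in(0,1)$, therefore,
\begin{align*}
\QQ\Big(\|r\bar x_t-\ths\|\le\frac\epsilon{\sqrt t},\ \det W_t\le Kt\Big)
&=\frac1{f_0}\EE_\PP\Big[1_{\{\det W_t\le Kt\}}\int_{u\in S,\ \|u-r\bar x_t\|\le\epsilon/\sqrt t}p_t\Big]\\
&\le C\sqrt{Kt}\,\Big(\frac\epsilon{\sqrt t}\Big)^{d-1}\le C\sqrt K\,\epsilon .
\end{align*}
Apply Fatou's lemma, let $\epsilon\to0$, and then let $K\to\infty$. We obtain $\QQ(\Gamma<\infty,\ x_\infty=x^*)=0$. The remaining claims of (b) follow.

\section{Proof of Theorem \ref{thm:law}}\label{app:law}
If $t\beta_t^2$ is bounded, then $\Gamma<\infty$ by \eqref{eq:basic}, and (a) follows from Theorem \ref{thm:path}. Now let $t\beta_t^2$ be unbounded.

Suppose first that $\beta_t$ is nonincreasing. On $\{\Gamma<\infty\}$, Theorem \ref{thm:path} gives $ct\le\det W_t\le Ct$. Hence $\sum_{t/2\le s\le t}\ell_s$ is bounded. But $t\beta_t^2/2\le\Gamma^2\sum_{t/2\le s\le t}\ell_s$, a contradiction. So $\Gamma=\infty$ almost surely, and Theorem \ref{thm:path}(a) applies.

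Suppose next that $\beta_t$ is nondecreasing. Then \eqref{eq:conf} and \eqref{eq:growth} give $\lambda_1(t)\ge c\sqrt{t/\log t}$ and $\hth_t\to\ths$. We treat the regret in two cases.

Let $\beta_t^2/t\to0$. By \eqref{eq:rho}, the regret of round $s+1$ is at most $2\|\hth_s-\ths\|+\beta_s\sqrt{\ell_s}$. It is also at most $2r$. So it suffices to show, for each $\epsilon>0$, that only $o(t)$ rounds $s\le t$ have $\beta_s\sqrt{\ell_s}\ge\epsilon$. In such a round, $\lambda_1(s)\le\beta_t^2/\epsilon^2$ and
\[
\lambda_1(s)\ell_s\ge\mu_s\ell_s\ge\frac{\beta_s\sqrt{\ell_s}}{\|\hth_s\|+\beta_s\sqrt{\ell_s}}\ge c .
\]
Hence $\|z_s\|\ge\ell_s/(1+\ell_s)\ge c/\lambda_1(s)$. By \eqref{eq:basic}, at most $C\Lambda$ such rounds have $\lambda_1(s)\in[\Lambda,2\Lambda]$. Summing over dyadic $\Lambda$ gives $O(\beta_t^2)=o(t)$ rounds.

Finally, let $\beta_{t_n}^2\ge ct_n$ along a sequence $t_n\to\infty$, and consider a path with $R_t=o(t)$. By \eqref{eq:reg}, $\lambda_1(t)=o(t)$ and $|\ip{v_d(t)}{x^*}|\to1$. By \eqref{eq:rho}, $\rho_s\to\infty$ uniformly over $s\in[t_n,2t_n]$. Lemma \ref{lem:kkt} gives
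\[
\ip{x_{s+1}}{v_d(s)}=\frac{\ip{\hth_s}{v_d(s)}}{\rho_s(1-\mu_s/\lambda_d(s))}\to0
\]
uniformly over these blocks. Thus $R_{2t_n}\ge(r-o(1))t_n$, a contradiction.

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
By \eqref{eq:conf} and \eqref{eq:growth}, $\lambda_1(t)\ge t^{1/2-a-o(1)}$. This gives the upper bound on the error. By \eqref{eq:inst},
\[
R_t\le C+C\sum_{s<t}\frac{\xi_s^2+\beta_s^2}{\lambda_1(s)}\le t^{1/2+|a|+o(1)} .
\]

Fix $\epsilon>0$. We claim that almost surely $\lambda_1(t)\le t^{1/2-a+\epsilon}$ infinitely often. For $a<0$, this follows from the regret bound and \eqref{eq:reg}. For $a\ge0$, we have $\rho_t\to r$. Lemma \ref{lem:freeze} with $k=1$ then shows that, infinitely often, $\lambda_1(t)<10\mu_t\le10\beta_t\sqrt{\kappa+t}/\rho_t$. This proves the claim for every $\ths\neq0$, and hence under $\PP$.

Let $\tau$ be the first such time after $n$. Under $\PP$, given $\cF_\tau$, the variable $\ip{v_1(\tau)}{\ths}$ is normal with variance $\sigma^2/\lambda_1(\tau)$. So with probability at least $1-Cn^{-\epsilon/2}$,
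\[
\min\big\{\ip{v_1(\tau)}{\ths-\hth_\tau}^2,\ \ip{v_1(\tau)}{\ths}^2\big\}\ge\tau^{a-1/2-2\epsilon}.
\]
Letting $n\to\infty$ shows that this inequality holds infinitely often, $\PP$-almost surely. The first term gives the error exponent. By \eqref{eq:reg}, the second gives $R_t\ge ct^{1/2+a-2\epsilon}$ infinitely often. Also $\bar R_t\ge\lambda_1(t)\ge t^{1/2-a-o(1)}$. The Gaussian prior is equivalent to Lebesgue measure, so both equalities hold for almost every $\ths$.

\section{Proof of Theorem \ref{thm:saw}}\label{app:saw}
It suffices to work under $\PP$, because the joint law in the theorem has a density with respect to $\PP$ that does not depend on $T$. Put $G=\log T$ and $\beta=T^{-a}$. We let the algorithm continue past round $T$, and consider only times up to $T^{2+4a}$.

``With high probability'' means with probability tending to one. We write $X\lesssim Y$ if, for some constant $C$, with high probability $X\le G^CY$ simultaneously for all the indicated times and vectors. We write $X\approx Y$ if $X\lesssim Y\lesssim X$. A quantity is \emph{negligible} if, for some $c>0$, it is at most $\exp(-cG^2)$ with high probability. The number of steps below depends only on $a$ and $d$.

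With high probability, $G^{-1/4}\le r\le G^{1/4}$, and $\xi_t^2\le CG$ by \eqref{eq:conf}. After the warm-up, $\lambda_1(t)\ge G^2$. So \eqref{eq:inst} and \eqref{eq:growth} give, with high probability,
\begin{equation}\label{eq:apriori}
1/G\le\rho_t\le G\quad(t\ge n_0),\qquad\qquad \lambda_1(t)\gtrsim\beta\sqrt t\quad(t\ge\beta^{-2}).
\end{equation}

Define $L_i=\beta^{-2i}$ and $t_i=L_i^2/\beta^2$, so that $t_i/L_i=L_{i+1}$. For $1\le i\le j$, we prove by induction that
\begin{equation}\label{eq:ind}
\lambda_1(t)\gtrsim L_i\quad\text{at some deterministic time }t\lesssim t_{i-1}.
\end{equation}
Fix $0\le i\le j$, assume \eqref{eq:ind} for the indices $1,\ldots,i$, and write $L=L_i$. Summing the squares in \eqref{eq:inst} gives
\begin{equation}\label{eq:Rup}
\bar R_t\lesssim L+t/L .
\end{equation}
Put $\tau_0=n_0+\lceil L^2\rceil$. By \eqref{eq:ind}, \eqref{eq:inst} and \eqref{eq:reg}, for $t\ge\tau_0$ and $k<d$,
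\begin{equation}\label{eq:level}
\lambda_1(t)\gtrsim L,\qquad \|x_{t+1}-x^*\|^2\lesssim\frac1L,\qquad \ip{v_k(t)}{x^*}^2\lesssim\frac1L,\qquad w_k(t)\lesssim\frac1L .
\end{equation}
The next lemma says that, while optimism is inactive, linear growth of one eigenvalue stops the growth of all those below it.

\begin{lem}\label{lem:finite}
Let $2\le n\le d$, let $\tau\ge\tau_0$ be a stopping time, and let $N$ be a deterministic integer. Suppose that, with high probability and for all $0\le u\le N$,
\[
\mu_{\tau+u}\le\frac{\lambda_1(\tau+u)}{10},\qquad
\lambda_{n-1}(\tau+u)\lesssim L+\frac uL,\qquad
\frac{\lambda_n(\tau+u)}{\lambda_n(\tau)}\approx1+\frac u{L^2}.
\]
Then $\lambda_{n-1}(\tau+N)\lesssim L$.
\end{lem}
\begin{IEEEproof}
We prove two statements by induction on $k=1,\ldots,n-1$. The first is that $\lambda_k(\tau+N)\lesssim L$. The second is that $\sum_{l\le k}w_l(\tau+u)$ is negligible uniformly over $u_k\le u\le N$, for some deterministic $u_k\lesssim L^2$. We start with $u_0=0$. If $u_{k-1}>N$, both statements are immediate, so assume otherwise.

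Put $\tau'=\tau+u_{k-1}$ and $Z_t=m_k(t)\Pi_k(t)$. Call a time $t\le T^{2+4a}$ \emph{good} if
\[
1/G\le\rho_t\le G,\qquad \mu_t\le\lambda_1(t)/10,\qquad \sum_{l<k}w_l(t)\le\exp(-cG^2),
\]
where $c$ comes from the induction hypothesis. With high probability, all times in $[\tau',\tau+N]$ are good. Let $Y_t=Z_t^{3/4}$ if all times in $[\tau',t]$ are good, and $Y_t=0$ otherwise.

At a good time, Lemmas \ref{lem:rank}(a) and \ref{lem:step} give
\[
Z_{t+1}\le X_t\Big(Z_t+g_k(t)\Pi_k(t)\Big(\sum_{l<k}w_l(t)\Big)^{1/2}\Big).
\]
Since $g_k(t)\Pi_k(t)\le T^C$, there is a negligible deterministic number $\nu$ such that
\begin{equation}\label{eq:Y}
\EE[Y_{t+1}\mid\cF_t]\le\exp\Big(-\frac{c_0}{G^2\lambda_k(t)^2}\Big)Y_t+\nu .
\end{equation}
Apply the maximal inequality to the nonnegative supermartingale $Y_t+(\tau+N-t)\nu$. With high probability, $Y_t\le G(Y_{\tau'}+N\nu)$ throughout $[\tau',\tau+N]$.

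For $t=\tau+u\ge\tau'$, we have $\Pi_k(\tau')/\Pi_k(t)\le\lambda_n(\tau')/\lambda_n(t)\lesssim(1+u/L^2)^{-1}$. Together with \eqref{eq:level}, this gives, up to a negligible term,
\[
w_k(\tau+u)\lesssim\Big(\frac{\lambda_k(\tau+N)}L\Big)^{2/9}\,\frac1L\,\Big(1+\frac u{L^2}\Big)^{-2}.
\]
Sum over $u$, using Lemma \ref{lem:rank}(a) and $\lambda_k(\tau')\lesssim L$. The ratio $y=\lambda_k(\tau+N)/L$ satisfies $y\lesssim1+y^{2/9}$. Hence $y\lesssim1$, which is the first statement.

Now add the condition $\lambda_k(t)\le G^CL$ to the definition of a good time. Iterating \eqref{eq:Y} gives
\[
\EE Y_{\tau'+u}\le T^C\exp\big(-u/(G^{C'}L^2)\big)+N\nu .
\]
This is negligible for $u\ge G^{C'+2}L^2$. At good times $g_k(t)\Pi_k(t)\ge T^{-C}$, so Markov's inequality and a union bound prove the second statement.
\end{IEEEproof}

\emph{The resting phase.} By \eqref{eq:basic} and \eqref{eq:apriori}, $\mu_t\lesssim\beta\sqrt t$. Let $N=\lceil G^{-C}t_i\rceil$ with $C$ large. Then with high probability $\mu_t\le\lambda_1(t)/10$ on $[\tau_0,\tau_0+N]$. The other hypotheses of Lemma \ref{lem:finite}, with $n=d$ and $\tau=\tau_0$, follow from \eqref{eq:reg}, \eqref{eq:Rup} and $\lambda_d(t)\approx t$. Hence
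\begin{equation}\label{eq:rest}
\lambda_{d-1}(s_i)\lesssim L\quad\text{at the deterministic time }s_i=\tau_0+N\approx t_i .
\end{equation}

\emph{The bursts.} Put $H=t_i/L=L_{i+1}$. Suppose that $1\le n<d$, and that a stopping time $s\ge\tau_0$ satisfies
\begin{equation}\label{eq:Bn}
s\approx t_i,\qquad \lambda_n(s)\lesssim L,\qquad \lambda_{n+1}(s)\gtrsim H .
\end{equation}
By \eqref{eq:rest}, this holds for $n=d-1$. We construct a later stopping time that satisfies \eqref{eq:Bn} for $n-1$, where the middle condition is void if $n-1=0$. After $d-1$ repetitions, we obtain \eqref{eq:ind} for $i+1$.

Let $P$ be the orthogonal projection onto the span of $v_1(s),\ldots,v_n(s)$. Let $\tau$ be the first $t\ge s$ with $\lambda_n(t)\ge G\lambda_n(s)$. Then $\lambda_n(\tau)\approx L$, and $\tau\lesssim t_i$ by \eqref{eq:apriori}.

We first show that the actions have a sizable component in the range of $P$ after time $\tau$. Put $\omega=(G\lambda_n(s))^{-1/2}$, and consider the martingale $M_t=\PP(\|P\ths\|\le2\omega\mid\cF_t)$ for $t\ge s$. Bounding the Gaussian density gives
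\[
M_s\le C\prod_{k\le n}\omega\sqrt{\lambda_k(s)}=\frac C{\sqrt G}\prod_{k<n}\omega\sqrt{\lambda_k(s)} .
\]
By interlacing, the $k$th largest eigenvalue of $PW_t^{-1}P$ is at most $1/\lambda_k(t)$. So if $t\ge\tau$ and $\|P\hth_t\|\le\omega$, then
\[
M_t\ge c\prod_{k\le n}\min\big\{1,\omega\sqrt{\lambda_k(t)}\big\}\ge c\prod_{k<n}\omega\sqrt{\lambda_k(s)}\ge c\sqrt G\,M_s .
\]
By the maximal inequality, the probability that this ever happens is $O(G^{-1/2})$. Hence $\|P\hth_t\|\gtrsim L^{-1/2}$ for all $t\ge\tau$. By \eqref{eq:inst}, $\|\rho_tx_{t+1}-\hth_t\|\lesssim\beta L^{-1/2}$, which is smaller by a power of $T$. Combining this with \eqref{eq:level} gives
\begin{equation}\label{eq:Px}
\|Px_{t+1}\|^2\lesssim1/L\quad(t\ge s),\qquad\qquad \|Px_{t+1}\|^2\approx1/L\quad(t\ge\tau).
\end{equation}

We next compare $\lambda_n(t)$ with $\Lambda_t=\tr(PW_tP)$ for $s\le t\le\tau+t_i$. The Courant--Fischer theorem gives $\lambda_n(t)\le\Lambda_t$, and \eqref{eq:Px} gives $\Lambda_t\lesssim H$.

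For the reverse comparison, note that $t\approx s$ and $\bar R_t\lesssim H\lesssim\lambda_{n+1}(s)$. Applying \eqref{eq:tri} at the times $t$ and $s$ gives $\|u\|_{W_t}\lesssim\|u\|_{W_s}$ whenever $Pu=0$. So for every $u$,
\[
\|(I-P)u\|_{W_t}\lesssim\|(I-P)u\|_{W_s}\le\|u\|_{W_s}\le\|u\|_{W_t}.
\]
By the triangle inequality, also $\|Pu\|_{W_t}\lesssim\|u\|_{W_t}$. As quadratic forms, therefore,
\[
W_t\gtrsim PW_tP+H(I-P).
\]
The right side has $d-n+1$ eigenvalues that are at least $\min(\Lambda_t/n,H)$. Hence $\lambda_n(t)\approx\Lambda_t$.

In particular, $\Lambda_\tau\approx L$. By \eqref{eq:Px},
\[
\lambda_n(\tau+u)\approx\Lambda_{\tau+u}\approx L+u/L\qquad(0\le u\le t_i).
\]
The Cauchy--Schwarz inequality gives $\ell_t\ge\|Px_{t+1}\|^2/\Lambda_t$. Consequently
\[
\ell_{\tau+u}\gtrsim\frac1{L^2+u},\qquad \mu_{\tau+u}\lesssim\beta\sqrt{L^2+u}.
\]
Let $N=\lceil G^{-C}t_i\rceil$ with $C$ large. Then with high probability $\mu_{\tau+u}\le\lambda_1(\tau+u)/10$ for all $u\le N$. If $n\ge2$, Lemma \ref{lem:finite} gives $\lambda_{n-1}(\tau+N)\lesssim L$. Moreover, $\lambda_n(\tau+N)\gtrsim H$ and $\tau+N\approx t_i$. So $\tau+N$ satisfies \eqref{eq:Bn} for $n-1$. This completes the induction.

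\emph{The horizon.} By the definition of $j$, we have $T\le t_j$. If $j\ge1$, then $T$ exceeds $t_{j-1}$ by a power of $T$. Put $L=L_j=T^{2ja}$. Then $\lambda_1(T)\gtrsim L$, and \eqref{eq:reg} and \eqref{eq:Rup} give
\[
L\lesssim\bar R_T\lesssim L+T/L .
\]

Let $s=\min(T,s_j)$. Then $s\approx T$, and $\lambda_1(s)\lesssim L$ by \eqref{eq:rest}. Given $\cF_s$, the variable $\ip{v_1(s)}{\ths}$ is normal with variance $\sigma^2/\lambda_1(s)$. Therefore
\[
\ip{v_1(s)}{\ths}^2\gtrsim1/L,\qquad \ip{v_1(s)}{\ths-\hth_s}^2\gtrsim1/L .
\]
By \eqref{eq:reg}, the first bound gives $\bar R_T\gtrsim T/L$. Thus $R_T\approx\max(L,T/L)=T^{\gamma(a)}$.

If $(4j+2)a\ne1$, then $s=T$ for large $T$. The second bound and $\|\hth_T-\ths\|^2\le\xi_T^2/\lambda_1(T)$ then give $\|\hth_T-\ths\|^2\approx T^{-2ja}$.

\end{document}
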